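\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Parallel-Transported AdaGrad Has No Polynomial Complexity Bound for Convex Problems on $4\times4$ Positive Definite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bento, Grapiglia, Louzeiro and Zhang proved that Riemannian AdaGrad-Norm reaches accuracy $\epsilon$ in $\mathcal{O}(\epsilon^{-1})$ iterations for every geodesically convex function with a minimizer and a Lipschitz gradient, provided that the curvature is bounded below. We ask whether this extends to the full-matrix and diagonal versions of AdaGrad, with the coordinates carried along the iterates by parallel transport. On hyperbolic space we show that it does. On the manifold of $n\times n$ positive definite matrices with $n\ge4$, it fails for every exponent. For each $p>0$ and each choice of the stepsize parameter, we construct a function in the same class on which the full-matrix version needs at least $\epsilon^{-p}$ iterations for all small $\epsilon$, while the distance from the iterates to the solution set tends to infinity. The same holds for the diagonal version with a suitable initial basis. The $\mathcal{O}(\epsilon^{-2})$ bound for finding approximate stationary points remains valid for both versions on every complete manifold.
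\end{abstract}

\noindent{\bf Key words:} Riemannian Optimization $\cdot$ AdaGrad $\cdot$ Parallel Transport $\cdot$ Geodesic Convexity $\cdot$ Lower Complexity Bounds\\
\noindent{\bf AMS subject classification:} 65K05 $\cdot$ 68Q25 $\cdot$ 90C25 $\cdot$ 53C35

\section{Introduction}

\subsection{Motivation and Contributions}

We study adaptive gradient methods for minimizing a differentiable function $f$ on a complete Riemannian manifold $M$. Bento, Grapiglia, Louzeiro and Zhang \cite{BGLZ} analysed the following version of AdaGrad-Norm \cite{Ward}, which they call MAdaGrad:
\begin{equation}\label{eq:madagrad}
\beta_{k+1}=\beta_k+\|\grad f(x_k)\|^2,\qquad
x_{k+1}=\exp_{x_k}\Big(-\frac{\eta}{\sqrt{\beta_{k+1}}}\grad f(x_k)\Big),\qquad \beta_0=0.
\end{equation}
Suppose that $f$ has a minimizer and a Lipschitz gradient. They showed that, for every $\eta>0$, the method finds a point with $\|\grad f(x_k)\|\le\epsilon$ in $\mathcal{O}(\epsilon^{-2})$ iterations. If $f$ is also convex and the curvature of $M$ is bounded below, it finds a point with $f(x_k)-f^*\le\epsilon$ in $\mathcal{O}(\epsilon^{-1})$ iterations \cite[Theorems 4.1 and 4.4]{BGLZ}. Their examples and experiments concern the manifold $\PP^n_{++}$ of symmetric positive definite (SPD) matrices.

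The original AdaGrad \cite{Duchi} replaces the scalar $\beta_k$ by a diagonal or full matrix. The reason given in \cite[Section 1.2]{BGLZ} for treating only the norm version is that a manifold has no intrinsic coordinates. There is a natural way around this difficulty. One chooses an orthonormal basis at $x_0$, carries it along the iterates by parallel transport, and uses the coordinates $g_k$ of $\grad f(x_k)$ in that basis. The full-matrix step then has coordinates
\[
-\eta\Big(\delta I+\sum_{l=0}^k g_lg_l^T\Big)^{-1/2}g_k .
\]
This method does not depend on the initial basis. Like \eqref{eq:madagrad}, it is defined on every complete manifold and evaluates one exponential map per iteration. We determine how much of the theory of \cite{BGLZ} extends to it and to its diagonal version. For functions with a minimizer and a Lipschitz gradient, and for all $\eta>0$ and $\delta\ge0$, we prove the following.
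\begin{itemize}
\item[(i)] The $\mathcal{O}(\epsilon^{-2})$ bound holds on every complete manifold (Theorem~\ref{thm:general}).
\item[(ii)] For convex functions on hyperbolic space, the $\mathcal{O}(\epsilon^{-1})$ bound holds and the iterates converge to a minimizer (Theorem~\ref{thm:hyp}).
\item[(iii)] On $\PP^n_{++}$ with $n\ge4$, for every $p>0$ there is a convex function on which the method needs at least $\epsilon^{-p}$ iterations for all small $\epsilon$, and $d(x_k,\argmin f)\to\infty$ (Theorem~\ref{thm:main}). For the diagonal version, the initial basis is part of the construction.
\end{itemize}
Statement (iii) is the main result. The function does not depend on $\epsilon$, and the dimension and curvature are fixed. Hence no bound $C\epsilon^{-p}$ with a universal exponent $p$ is valid, even if $C$ may depend on the problem in an arbitrary way. On the same function, MAdaGrad needs $\mathcal{O}(\epsilon^{-1})$ iterations. The failure also occurs on the product of two hyperbolic planes, although (ii) applies to each factor. Long steps are not its cause: after four iterations, our runs satisfy a sufficient decrease condition. We show that every such run obeys some polynomial bound (Theorem~\ref{thm:poly}). For these runs, therefore, the function in (iii) has to depend on $p$.

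\subsection{Related Literature}

The closest earlier work is that of B\'ecigneul and Ganea \cite[Section 3.1]{BG}. They wrote down the transported diagonal method, argued informally that holonomy destroys the benefit of adaptivity, and noted that their proofs do not apply to it. They then analysed a different method, with one scalar stepsize for each factor of a product manifold. Other approaches use a matrix structure \cite{Kasai}, an embedding \cite{Sakai}, or a trivialization \cite{Lezcano}. We know of no earlier convergence theorem or counterexample for the transported methods on smooth convex problems in curved spaces.

In Euclidean space, diagonal AdaGrad has complexity $\mathcal{O}(\epsilon^{-1})$ for convex functions with a minimizer and a Lipschitz gradient \cite{Liu}. Its iterates converge, as shown by Traor\'e and Pauwels \cite{TP}, and Besan\c{c}on and Le \cite{BL} proved the same for the full-matrix version. The latter paper also contains a divergent convex example, in which the gradient is not globally Lipschitz. Our proof of (i) is the usual Euclidean argument, see \cite{Duchi,Anton,BL}, and we include it because (ii) needs it. The proof of (ii) follows the variable-metric idea of \cite{TP}, with a potential suited to constant curvature.

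Negative curvature is known to make convex optimization harder \cite{HM,CB}. As in \cite{CB}, our function is assembled from distances to convex sets. Those papers give oracle lower bounds that apply to whole classes of methods. Our bound concerns one function and separates two methods on it.

\subsection{Contents}

Section~\ref{sec:prelim} collects the geometric facts that we use. Section~\ref{sec:alg} states the method and bounds its accumulated matrices. In Section~\ref{sec:bounds} we prove the upper bounds and then construct the example.

\section{Preliminary}\label{sec:prelim}

Manifolds are connected, complete and of finite dimension, and convexity means geodesic convexity. We call $\grad f$ \emph{$L$-Lipschitz} if, on each geodesic segment of length $\ell$, the gradient at one end differs by at most $L\ell$ from the parallel transport of the gradient at the other end. In this case
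\begin{equation}\label{eq:descent}
\big|f(\exp_xv)-f(x)-\langle\grad f(x),v\rangle\big|\le\frac L2\|v\|^2,\qquad x\in M,\ v\in T_xM .
\end{equation}
Conversely, a $C^1$ function that satisfies \eqref{eq:descent} has an $L$-Lipschitz gradient \cite[Theorem 1.5]{AF}. For standard facts about Hadamard manifolds we refer to \cite[Part II]{BH}.

Write $t^+=\max\{t,0\}$. Given $\omega>0$, let $\psi:\R\to\R$ be the convex function with $\psi(0)=0$ and $\psi'(t)=\min\{1,t^+/\omega\}$.

\begin{lemma}\label{lem:dist}
Let $M$ be a Hadamard manifold with sectional curvature at least $-\kappa^2$, where $\kappa>0$, and let $C\subset M$ be nonempty, closed and convex. Then $\Psi=\psi(d(\cdot,C))$ is convex and has a $(\kappa+1/\omega)$-Lipschitz gradient. The gradient vanishes on $C$. At $x\notin C$ it equals $\psi'(d(x,C))$ times the unit vector pointing away from the nearest point of $C$.
\end{lemma}

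\begin{proof}
The function $d(\cdot,C)$ is convex, hence so is $\Psi$. Fix $x$ and let $y$ be its nearest point in $C$. The $C^1$ function $\psi(d(\cdot,y))$ lies above $\Psi$ and agrees with it at $x$. By Hessian comparison, its Hessian at distance $t\notin\{0,\omega\}$ from $y$ lies between $0$ and
\[
\max\{\psi''(t),\ \psi'(t)\,\kappa\coth(\kappa t)\}\le\kappa+1/\omega .
\]
A convex function touched from above by a differentiable function is differentiable at that point, with the same gradient. This gives the formula for $\grad\Psi$, which is continuous. The majorant and convexity together give \eqref{eq:descent} with $L=\kappa+1/\omega$.
\end{proof}

We represent the hyperbolic plane as $\HH^2=\{u+\mathrm{i}h:h>0\}$, with metric $(du^2+dh^2)/h^2$. For $\xi\in\R$ put
\[
\rho=\arsinh\frac{u-\xi}{h},\qquad R=|u+\mathrm{i}h-\xi|,\qquad\text{so that}\qquad u=\xi+R\tanh\rho,\quad h=\frac{R}{\cosh\rho}.
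\]
Here $\rho$ is the signed distance to the geodesic $u=\xi$, and the level sets of $R$ are the geodesics perpendicular to it.

Consider a curve with a parallel orthonormal frame $(e,e')$ that has the orientation of $(h\partial_u,-h\partial_h)$. In this frame, let $(v_1,v_2)$ be the velocity, and write $h\partial_u=(\cos\varphi,\sin\varphi)$ and $\grad\rho=(\cos\theta,\sin\theta)$. The Hessians of $-\log h$ and $\rho$ vanish along their gradients, and equal $1$ and $\tanh\rho$ in the perpendicular directions. It follows that
\begin{gather}
\frac{\dot u}{h}=-\dot\varphi=v_1\cos\varphi+v_2\sin\varphi,\qquad
\frac{\dot h}{h}=v_1\sin\varphi-v_2\cos\varphi,\qquad
\theta=\varphi+\arctan\sinh\rho,\label{eq:kin1}\\
\dot\rho=v_1\cos\theta+v_2\sin\theta,\qquad
\dot\theta=w\tanh\rho,\qquad
\frac{\dot R}{R}=-\frac{w}{\cosh\rho},\qquad
w:=v_2\cos\theta-v_1\sin\theta.\label{eq:kin2}
\end{gather}
Angles are understood modulo $2\pi$.

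As in \cite{BGLZ}, we give $\PP^n_{++}$ the metric $\langle U,V\rangle_X=\tr(X^{-1}UX^{-1}V)$. It is a homogeneous Hadamard manifold, so its curvature is bounded. For $n\ge4$, the matrices $\operatorname{diag}(X_0,X_1,I_{n-4})$ with $X_0,X_1\in\PP^2_{++}$ and $\det X_0=\det X_1=1$ form a complete totally geodesic submanifold. This submanifold is a product of two hyperbolic planes of equal curvature; see \cite[Chapter II.10]{BH}.

\section{A Transported AdaGrad Method}\label{sec:alg}

Let $m=\dim M$. We use the following assumptions on $f:M\to\R$.
\begin{mdframed}
\begin{itemize}
\item[\textbf{A1.}] The gradient of $f$ is $L$-Lipschitz.
\item[\textbf{A2.}] The function $f$ attains its minimum $f^*$ at some $q\in M$.
\item[\textbf{A3.}] The function $f$ is convex on $M$.
\end{itemize}
\end{mdframed}
We regard an orthonormal basis of $T_xM$ as an isometry $E:\R^m\to T_xM$, and denote the pseudoinverse by $\dagger$. In the \emph{full-matrix version} of the method, $\Pi$ is the identity map on matrices. In the \emph{diagonal version}, $\Pi$ sets the off-diagonal entries to zero.

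\begin{mdframed}
\noindent\textbf{Algorithm 1.} AdaGrad with parallel transport.\\[0.2cm]
\noindent\textbf{Step 0.} Choose $x_0\in M$, an orthonormal basis $E_0$ of $T_{x_0}M$, $\eta>0$ and $\delta\ge0$. Set $G_0=\delta I$, $S_0=G_0^{1/2}$ and $k:=0$.\\[0.2cm]
\noindent\textbf{Step 1.} With $g_k=E_k^{-1}\grad f(x_k)$, compute
\begin{gather*}
G_{k+1}=G_k+\Pi(g_kg_k^T),\qquad S_{k+1}=G_{k+1}^{1/2},\\
v_k=-\eta S_{k+1}^\dagger g_k,\qquad x_{k+1}=\exp_{x_k}(E_kv_k).
\end{gather*}
\noindent\textbf{Step 2.} Obtain $E_{k+1}$ by parallel transport of $E_k$ along $t\mapsto\exp_{x_k}(tE_kv_k)$, $t\in[0,1]$. Increase $k$ by one and return to Step 1.
\end{mdframed}

Replacing $\Pi(g_kg_k^T)$ by $\|g_k\|^2I$ and taking $\delta=0$ gives MAdaGrad. In the full-matrix version, a change of $E_0$ conjugates every $G_k$ by the same orthogonal matrix and leaves the iterates unchanged.

We assume that $g_0\ne0$. If $\delta>0$, set $\sigma=\sqrt\delta$. If $\delta=0$, let $\sigma$ be the infimum of the positive eigenvalues of all the $S_k$. This number is positive, because the $S_k$ are nondecreasing and their range changes only finitely often. It depends on the run, and it plays the role that $\|\grad f(x_0)\|$ has in the bounds of \cite{BGLZ}.

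\begin{lemma}\label{lem:acc}
Suppose that A1 and A2 hold, and put $d_k=\tr S_{k+1}-\tr S_k$. Then
\begin{equation}\label{eq:trace}
\|v_k\|\le\eta\sqrt m,\qquad d_k\le\langle g_k,S_{k+1}^\dagger g_k\rangle\le2d_k .
\end{equation}
Moreover, $\Sigma:=\sup_k\tr S_k$ is finite and satisfies
\begin{equation}\label{eq:Sigma}
\Sigma\le m\sqrt\delta+\frac{f(x_0)-f^*}{\eta}+2mL\eta\log\Big(1+\frac\Sigma\sigma\Big).
\end{equation}
\end{lemma}

\begin{proof}
In both versions $g_k$ lies in the range of $S_{k+1}$, and
\[
\|v_k\|^2=\eta^2\tr\big(G_{k+1}^\dagger(G_{k+1}-G_k)\big)\le\eta^2m .
\]
The matrix $Z=S_{k+1}-S_k$ satisfies $0\preceq Z\preceq S_{k+1}$. Hence
\[
\langle g_k,S_{k+1}^\dagger g_k\rangle=\tr\big(S_{k+1}^\dagger(S_{k+1}^2-S_k^2)\big)=2\tr Z-\tr(ZS_{k+1}^\dagger Z)\in[d_k,2d_k].
\]
Since $G_{k+1}^\dagger\preceq2(G_{k+1}+\sigma^2I)^{-1}$ and $\log\det$ is concave,
\[
\sum_{k<T}\|v_k\|^2\le2\eta^2\log\det(I+G_T/\sigma^2)\le4m\eta^2\log(1+\tr S_T/\sigma).
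\]
By \eqref{eq:descent} and \eqref{eq:trace}, $\eta d_k\le f(x_k)-f(x_{k+1})+\frac L2\|v_k\|^2$. Summing over $k<T$ gives \eqref{eq:Sigma} with $\tr S_T$ in place of $\Sigma$. Thus $\tr S_T$ is bounded, and we let $T\to\infty$.
\end{proof}

\section{Worst-Case Complexity Bounds}\label{sec:bounds}

For a sequence generated by either version of Algorithm 1, define
\[
T_g(\epsilon)=\inf\{k:\|\grad f(x_k)\|\le\epsilon\},\qquad T_f(\epsilon)=\inf\{k:f(x_k)-f^*\le\epsilon\}.
\]

\subsection{General Case}

\begin{theorem}\label{thm:general}
Suppose that A1 and A2 hold. Then $T_g(\epsilon)\le\Sigma^2\epsilon^{-2}$.
\end{theorem}

\begin{proof}
For every $T$ we have $\sum_{k<T}\|g_k\|^2\le\tr G_T\le\Sigma^2$.
\end{proof}

\subsection{Convex Case: Upper Bounds}

Write $\Delta_k=f(x_k)-f^*$.

\begin{theorem}\label{thm:hyp}
Let $M=\HH^m$ be the hyperbolic space of curvature $-1$, and suppose that A1--A3 hold. Then $x_k$ converges to a minimizer of $f$, and
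\[
T_f(\epsilon)\le\frac{\sigma e^{C\Sigma}\cosh^2d(x_0,q)}{2\eta}\,\epsilon^{-1},\qquad\text{where}\quad C=\frac{1+2\eta^2e^{2\eta\sqrt m}}{\sigma}.
\]
\end{theorem}

\begin{proof}
The function $\Phi=\cosh d(\cdot,q)$ satisfies $\hess\Phi=\Phi\,\mathrm{Id}$ and $\|\grad\Phi\|^2=\Phi^2-1$. Let $y_k=E_k^{-1}\grad\Phi(x_k)$. Integrating the Hessian along the $k$th step gives
\[
y_{k+1}=y_k+t_kv_k,\qquad t_k=\int_0^1\Phi\big(\exp_{x_k}(sE_kv_k)\big)\,ds\in\big[1,\ e^{\eta\sqrt m}\Phi(x_k)\big].
\]
Convexity and the inequality $\sinh t\ge t$ give $\langle g_k,y_k\rangle\ge\Delta_k$.

Let $\tilde S_k$ be the sum of $S_k$ and $\sigma$ times the orthogonal projection onto $\ker S_k$. Then
\[
\tilde S_k\succeq\sigma I=\tilde S_0,\qquad\tilde S_{k+1}-\tilde S_k\preceq d_kI,\qquad\tilde S_{k+1}v_k=-\eta g_k .
\]
Put $V_k=\sigma+\langle y_k,\tilde S_ky_k\rangle$, so that $V_k\ge\sigma\Phi(x_k)^2$. By \eqref{eq:trace},
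\begin{equation}\label{eq:V}
V_{k+1}\le V_k+d_k\|y_k\|^2-2\eta t_k\langle g_k,y_k\rangle+2\eta^2t_k^2d_k\le(1+Cd_k)V_k-2\eta\Delta_k .
\end{equation}
Since $\sum_kd_k\le\Sigma$, induction gives $V_k+2\eta\sum_{l<k}\Delta_l\le e^{C\Sigma}V_0$. This proves the bound on $T_f(\epsilon)$.

It also shows that the iterates are bounded and that $\Delta_k\to0$. Thus a subsequence converges to a minimizer, and we may take $q$ to be that point. Then $\liminf V_k=\sigma$. By \eqref{eq:V} and the summability of $d_k$, we get $V_k\to\sigma$, that is, $x_k\to q$.
\end{proof}

This proof uses the fact that $\hess\Phi$ is a multiple of the identity. On a general manifold we have the following weaker statement, in which the exponent depends on the run.

\begin{theorem}\label{thm:poly}
Suppose that A1--A3 hold and that, for some $a>0$,
\begin{equation}\label{eq:suff}
f(x_k)-f(x_{k+1})\ge a\|\grad f(x_k)\|^2\qquad\text{for all large }k .
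\end{equation}
Then $T_f(\epsilon)=\mathcal{O}\big(\epsilon^{-1-2\eta/(a\sigma)}\big)$.
\end{theorem}

\begin{proof}
We may assume that $\Delta_k>0$ for all $k$. Put $b=\eta/\sigma$ and $\ell_k=d(x_0,q)+b\sum_{l<k}\|g_l\|$. Then $d(x_k,q)\le\ell_k$, and convexity gives $\Delta_k\le\ell_k\|g_k\|$. For large $k$,
\[
\Delta_{k+1}\le\Delta_k\Big(1-\frac{a\|g_k\|}{\ell_k}\Big)\le\Delta_k\Big(1+\frac{b\|g_k\|}{\ell_k}\Big)^{-a/b}=\Delta_k\Big(\frac{\ell_k}{\ell_{k+1}}\Big)^{a/b}.
\]
Hence $\ell_k=\mathcal{O}(\Delta_k^{-b/a})$. It follows that $\Delta_k-\Delta_{k+1}\ge a\Delta_k^2/\ell_k^2\ge a'\Delta_k^{2+2b/a}$ for some $a'>0$ and all large $k$. Therefore $\Delta_k^{-1-2b/a}$ grows at least linearly in $k$.
\end{proof}

\subsection{Convex Case: Lower Bound}

In this subsection, $M$ is a Hadamard manifold with curvature bounded below that contains $M_0=\HH^2\times\HH^2$ as a totally geodesic submanifold. The factors are numbered $0$ and $1$. The construction depends on a large number $N$, and we set
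\[
r=\frac1{\log N},\qquad\lambda=rN,\qquad\Lambda=\frac N{r^3},\qquad\omega=N^{-10}.
\]
We often use the identities $\lambda/\Lambda=r^4$, $N^2/\Lambda=r^2\lambda$ and $N^2/\Lambda^2=r^6$. The symbols $O$ and $o$ refer to $N\to\infty$ with $\eta$ fixed. They are uniform in all other quantities.

\subsubsection{A convex function with escaping trajectories}

Let $H$ be a closed half-plane in one factor. The points of $M_0$ whose component in that factor lies in $H$ form a closed convex subset of $M$. Let $\Psi_H$ be the function that Lemma~\ref{lem:dist} associates with this subset. On $M_0$ it equals $\psi$ of the distance from that component to $H$, and its gradient is tangent to $M_0$.

For each integer $j$, let $\xi_j=2^{-j}$. Let $\rho_j$, $R_j$ and $\theta_j$ be the quantities of Section~\ref{sec:prelim} for $\xi=\xi_j$, evaluated in the factor $j\bmod2$. Let $H_j$ be the half-plane $\{\rho_j\le0\}$ of that factor, and define
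\begin{equation}\label{eq:F}
F=\sum_{j=0}^\infty\Lambda^{-j}\Psi_{H_j}.
\end{equation}
All terms vanish at $q=(\mathrm{i},\mathrm{i})$. By Lemma~\ref{lem:dist}, $F$ satisfies A1--A3, with $F(q)=0$ and $\|\grad F\|\le2$. On $M_0$ we have $F=\sum_{j\ge0}\Lambda^{-j}\psi(\rho_j)$.

Define a symmetric operator $A$ on pairs $g=(g^0,g^1)\in\R^2\times\R^2$ by
\[
(Ag)^i=\big(g^i_1-\lambda g^{1-i}_2,\ \ N^2g^i_2-\lambda g^{1-i}_1\big),\qquad i=0,1 .
\]
Then $A\succeq(1-r)I$. An \emph{approximate trajectory} is a piecewise smooth curve $[0,\infty)\to M_0$, with a parallel frame $(e_i,e_i')$ in each factor oriented as in Section~\ref{sec:prelim}, such that
\begin{equation}\label{eq:incl}
\|v+Ag\|\le\omega\|g\|.
\end{equation}
Here $v$ and $g$ are the coordinates of the velocity and of $\grad F$ in these frames.

We first describe the mechanism informally. In each factor, $e_i$ is a slow direction of $A$ and $e_i'$ is a fast one. A descent of length $D$ along the slow direction of one factor pushes the other factor a distance $\lambda D$ along its fast direction, up the gentler slope of the next term of \eqref{eq:F}. In a flat space this displacement would be undone along the fast direction, and the first factor would be pushed back by only $r^2D$. In $\HH^2$, such a return is unstable. Seen from the parallel frame, the gradient soon turns to the slow direction. The gain $\lambda$ is then obtained again, with the factors exchanged.

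For $j\ge1$, we say that an approximate trajectory is in \emph{position $j$ with depth $D$} if $D\ge N$ and
\begin{align}
\rho_{j-1}&=\omega,&|\theta_{j-1}|&\le r^5N^{-2},&2&\le R_{j-1}/\xi_{j-1}\le4,\label{eq:P1}\\
\rho_j&=D,&|\theta_j-\pi/2|&\le r^5N^{-2},&5/2&\le R_j/\xi_j\le3-r^3N^{-2}.\label{eq:P2}
\end{align}

\begin{lemma}\label{lem:phase}
Let $N$ be large, and suppose that an approximate trajectory is in position $j$ with depth $D$ at time $t_j$. Then it is in position $j+1$ with depth $(1+o(1))\lambda D$ at a time $t_{j+1}=t_j+(1+o(1))\Lambda^jD$. On $[t_j,t_{j+1}]$ we have $\rho_l<0$ for all $l\le j-2$, and
\begin{equation}\label{eq:during}
\max\{\rho_j,\rho_{j+1}\}\ge\frac D3,\qquad\rho_{j-1}\le\omega,\qquad R_j\le4\xi_j,\qquad R_{j-1}\le(1+o(1))R_{j-1}(t_j).
\end{equation}
\end{lemma}

\begin{proof}
Measure time from $t_j$ in units of $\Lambda^j$. This replaces $F$ by $\Lambda^jF$. Call $X$ the factor $j\bmod2$ and $Y$ the other factor, and put
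\[
\alpha=\theta_{j-1},\qquad\theta=\theta_j,\qquad\chi=\theta_{j+1},\qquad\nu=\Lambda\psi'(\rho_{j-1})\in[0,\Lambda].
\]
Note that $\rho_l<\rho_{l+2}$ for all $l$. Therefore, as long as
\begin{equation}\label{eq:B}
\rho_{j-3}\le0,\qquad\rho_{j-2}\le0,\qquad\rho_j\ge\omega,\qquad\rho_{j+1}\ge\omega,
\end{equation}
the components of the gradient are
\[
g^X=(\cos\theta,\sin\theta)+O(\Lambda^{-2}),\qquad g^Y=\nu(\cos\alpha,\sin\alpha)+\Lambda^{-1}(\cos\chi,\sin\chi)+O(\Lambda^{-3}).
\]
The error in \eqref{eq:incl} is then $O(N^{-8})$, and we obtain
\begin{equation}\label{eq:vel}
\begin{aligned}
v^X_1&=-\cos\theta+\lambda\nu\sin\alpha+r^4\sin\chi+O(r^6),\\
v^X_2&=-N^2\sin\theta+\lambda\nu\cos\alpha+r^4\cos\chi+O(r^6),\\
v^Y_1&=-\nu\cos\alpha+\lambda\sin\theta-\Lambda^{-1}\cos\chi+O(r^4\Lambda^{-1}),\\
v^Y_2&=-N^2\nu\sin\alpha+\lambda\cos\theta+O(r^2\lambda).
\end{aligned}
\end{equation}
Since $\xi_{j-2}=4\xi_j$,
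\begin{equation}\label{eq:old}
\rho_{j-2}<0\quad\text{if and only if}\quad R_j\tanh\rho_j<3\xi_j .
\end{equation}
At time $0$, \eqref{eq:P1} gives, up to $o(1)$, that $\sinh\rho_{j-3}\le-3/4$ and $3/16\le\sinh\rho_{j+1}\le3/8$. Thus \eqref{eq:B} holds strictly, and \eqref{eq:kin1} gives $0.18\le\chi\le0.36$. Steps 1 and 2 are continuity arguments: we work on the maximal interval on which certain inequalities hold, and recover them in strict form.

\medskip
\noindent\textbf{Step 1: the gradient in $X$ turns to the slow direction.}
Let $\tau=\lambda^{-2}$. We work on $[0,2\tau]$, assuming \eqref{eq:B} and $|\alpha|\le2r^5N^{-2}$. By \eqref{eq:kin2} and \eqref{eq:vel},
\begin{equation}\label{eq:barrier}
\dot\rho_{j-1}=-\nu+\lambda\sin\theta-\Lambda^{-1}(\cos\chi+o(1)).
\end{equation}
In particular, $\dot\rho_{j-1}\le-\lambda$ whenever $\nu\ge3\lambda$. Now $\nu$ is a nondecreasing function of $\rho_{j-1}$, equal to $0$ at $0$ and to $\Lambda>3\lambda$ at $\omega$. Hence $\rho_{j-1}\le\omega$ throughout, and $\nu\le3\lambda$ for $t\ge\omega$.

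On $[0,\omega]$ the speed is $O(N^3)$, so distances and angles change by $O(N^{-7})$. Afterwards, $\|v^X\|=O(N^2)$ and $\|v^Y\|=O(\lambda)$. The lengths travelled in $X$ and $Y$ are therefore $O(r^{-2})$ and $O(1/\lambda)$. Consequently $0.1\le\chi\le0.4$ and $\rho_j=D+O(r^{-2})$, and $R_j$ changes by a factor $1+O(e^{-N/2})$. In view of \eqref{eq:P2} and \eqref{eq:old}, the inequalities \eqref{eq:B} remain strict.

Let $w$ be the quantity in \eqref{eq:kin2} that belongs to $\rho_j$, so that $\dot\theta=w\tanh\rho_j$. For $t\ge\omega$ we have $\lambda\nu|\alpha|\le6r^7$, and \eqref{eq:vel} gives
\begin{equation}\label{eq:w}
w=-(N^2-1)\sin\theta\cos\theta+\lambda\nu\cos\theta+r^4\cos(\theta+\chi)+O(r^6),\qquad0\le\lambda\nu\le3r^2N^2 .
\end{equation}
Below, $K$ denotes a time-dependent number in $[N^2/2,N^2]$. Put $\vartheta=\pi/2-\theta$. While $|\vartheta|\le\pi/4$, equation \eqref{eq:w} yields
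\begin{equation}\label{eq:fall}
\dot\vartheta=K\vartheta+r^4(\sin\chi+o(1)).
\end{equation}
Since $|\vartheta(\omega)|\le2r^5N^{-2}$, the second term dominates at first. So $\vartheta$ increases, with $\dot\vartheta\ge N^2\vartheta^+/2+r^4/20$. It reaches $\pi/4$ within time $O(N^{-2}\log N)$, which is less than $\tau/2$.

From then on $0<\theta\le\pi/4$, because $w<0$ at $\theta=\pi/4$ and $w>0$ at $\theta=0$. In this range, \eqref{eq:w} and \eqref{eq:barrier} give
\[
\dot\theta\le-\tfrac12N^2\theta+\lambda\nu+2r^4,\qquad\dot\rho_{j-1}\le-\nu+\lambda\theta .
\]
Let $W=\theta+\lambda\rho_{j-1}^+$. Recall that $\nu=0$ when $\rho_{j-1}\le0$, and that $W-\theta\le\lambda\omega$. Hence, almost everywhere,
\[
\dot W\le-\tfrac13N^2\theta+2r^4\le-\tfrac13N^2W+3r^4 .
\]
Since $N^2\tau=\log^2N$, we conclude that $0<\theta\le10r^4N^{-2}$ on $[\tau,2\tau]$. On this interval, $\lambda\sin\theta=o(\Lambda^{-1})$, so $\dot\rho_{j-1}\le-1/(2\Lambda)$. As $\tau/(2\Lambda)>\omega$, we get $\rho_{j-1}(2\tau)<0$.

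It remains to recover the bound on $\alpha$. We have $\sin\theta>0$ throughout, so \eqref{eq:barrier} gives $\dot\rho_{j-1}\ge-2/\Lambda$ whenever $\rho_{j-1}\le0$. Thus $|\rho_{j-1}|=O(\tau/\Lambda)=O(N^{-3})$. By \eqref{eq:kin2}, $\alpha$ changes by $O(N^{-3})$, and so $|\alpha|<2r^5N^{-2}$. All the estimates are therefore valid on $[0,2\tau]$.

From now on, $u$, $h$ and $\varphi$ refer to the factor $Y$. At time $2\tau$ we have shown that
\begin{equation}\label{eq:mid}
|\theta|\le10r^4N^{-2},\qquad-O(N^{-3})\le\rho_{j-1}<0,\qquad\varphi=O(r^5N^{-2}),
\end{equation}
and the value of $h$ is $h_0=(1+o(1))R_{j-1}(0)$.

\medskip
\noindent\textbf{Step 2: the descent in $X$ drives $Y$ outwards.}
For $t\ge2\tau$ we assume \eqref{eq:B} and $\rho_{j-1}\le0$, so that $\nu=0$. We show that these conditions persist until the first time $t^*$ at which $\rho_j=\omega$.

Equation \eqref{eq:w} still holds. For $|\theta|\le\pi/4$ it reads
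\begin{equation}\label{eq:w2}
w=-K\theta+r^4\cos\chi+O(r^6).
\end{equation}
Hence the bound $|\theta|\le10r^4N^{-2}$ persists. It follows that $w=O(r^4)$ and $\dot\rho_j=-1+o(1)$. By \eqref{eq:kin2}, $\log R_j$ changes by $O(r^4)$ in total. Thus $2\le R_j/\xi_j\le3+o(1)$, and \eqref{eq:old} gives $\rho_{j-2}<0$ when $\rho_j\le1$. While $\rho_j\ge1$ we use instead
\[
d\log R_j=-\frac{d\theta}{\sinh\rho_j}.
\]
The function $1/\sinh\rho_j$ is monotone and at most $1$. Integration by parts shows that $\log R_j$ changes by only $O(r^4N^{-2})$. By \eqref{eq:P2} we get $R_j<3\xi_j$, and again $\rho_{j-2}<0$.

In $Y$ we have $v_2^Y=(1+o(1))\lambda$. Take $\ell=\int_{2\tau}^tv_2^Y$ as the independent variable, and put $s=-v_1^Y/v_2^Y$ and $\gamma=1/(\lambda\Lambda)=r^2N^{-2}$. By \eqref{eq:vel},
\begin{equation}\label{eq:s}
s=(1+o(1))\big(\gamma\cos\chi-\sin\theta+O(r^6N^{-2})\big)=\gamma(\cos\chi+o(1)).
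\end{equation}
With primes denoting $d/d\ell$, the equations \eqref{eq:kin1} become
\begin{equation}\label{eq:ell}
\varphi'=s\cos\varphi-\sin\varphi,\qquad u'=-h\varphi',\qquad h'=-h(\cos\varphi+s\sin\varphi).
\end{equation}
At $\ell=0$ we have $\varphi=o(\gamma)$. Thus $|\varphi|\le2\gamma$ and $h'=-(1+o(1))h$ throughout. The last identity in \eqref{eq:kin1} gives $\cos\chi\ge-2\gamma$. Therefore $s\ge-o(\gamma)$, and so $\varphi\ge-o(\gamma)$ throughout.

For $\ell\le1/10$ we have $|\chi|\le0.6$ and $\varphi\le(\ell+o(1))\gamma$, which implies $\varphi'\ge\gamma/2$. On this interval, then, $u$ decreases and $\varphi\ge\gamma\ell/2-o(\gamma)$. For $\ell\ge1/10$ we use
\[
u(\ell)-u(0)=h_0\varphi(0)-h(\ell)\varphi(\ell)-\int_0^\ell\varphi\,|h'| .
\]
The right-hand side is $O(\gamma)h_0$. The part of the integral over $[0,1/10]$ is at least a fixed positive multiple of $\gamma h_0$, and all the remaining terms contribute at most $o(\gamma)h_0$ to the right-hand side. By \eqref{eq:mid}, $0<\xi_{j-1}-u(0)=o(\gamma)h_0$. Hence there are absolute constants $c_1,C_1>0$ such that
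\begin{equation}\label{eq:offset}
0<1-\frac u{\xi_{j-1}}\le C_1\gamma\quad\text{for all }\ell,\qquad1-\frac u{\xi_{j-1}}\ge c_1\gamma\quad\text{for }\ell\ge\frac1{10}.
\end{equation}
In particular, $\rho_{j-3}<\rho_{j-1}<0$. Also $\sinh\rho_{j+1}=(3/4+o(1))\xi_{j-1}/h$, so that
\begin{equation}\label{eq:grow}
\rho_{j+1}\ge0.1,\qquad\rho_{j+1}=(1+o(1))\ell+O(1).
\end{equation}
We have recovered all the assumptions except $\rho_j\ge\omega$ in strict form. They therefore hold up to $t^*$, and $t^*=(1+o(1))D$. At that time, $\rho_{j+1}=(1+o(1))\lambda D$.

\medskip
\noindent\textbf{Step 3: the initial accuracy is restored.}
For $t\ge1$ we have $\ell\ge\lambda/2$. By \eqref{eq:kin1} and \eqref{eq:grow},
\[
\chi=\pi/2+\varphi+O(e^{-\lambda/3}),
\]
and so $\cos\chi=O(\gamma)$. Now \eqref{eq:w2} reads $w=-K\theta+O(r^6)$. Since $\rho_j\ge1$ on $[1,2]$, we get $\theta=O(r^6N^{-2})$ at $t=2$, and this bound persists up to $t^*$. The first expression in \eqref{eq:s} then gives $s=O(r^6N^{-2})$ on $[2,t^*]$. By \eqref{eq:ell}, $\varphi=O(r^6N^{-2})$ on $[3,t^*]$. Both angle conditions of position $j+1$ thus hold at $t^*$.

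The condition on $R_j$ was proved in Step 2. At time $t^*$,
\[
R_{j+1}=u-\xi_{j+1}+O(h)=\xi_{j+1}\Big(3-4\big(1-u/\xi_{j-1}\big)+O(e^{-N})\Big).
\]
By \eqref{eq:offset}, $R_{j+1}/\xi_{j+1}$ lies in $[5/2,\,3-r^3N^{-2}]$. So the trajectory is in position $j+1$.

Finally, $\rho_j\ge D/3$ for $t\le D/2$, and $\rho_{j+1}\ge D/3$ for $t\ge D/2$. The quantity $R_{j-1}$ changes by a factor $1+o(1)$ in Step 1, and is at most $h_0+C_1\gamma\xi_{j-1}$ afterwards. The other assertions were obtained above.
\end{proof}

Fix a point $P=(P_0,P_1)\in M_0$ and frames at $P$ by the conditions
\[
\rho_0=\omega,\quad\theta_0=0,\quad R_0=3,\qquad\qquad\rho_1=N,\quad\theta_1=\pi/2,\quad R_1=\tfrac52\xi_1 .
\]
An approximate trajectory \emph{from $P$} is one that starts with these data. It is in position $1$ at time $t_1=0$, so Lemma~\ref{lem:phase} applies for every $j\ge1$.

We need to know which region such a trajectory occupies. Put
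\[
a_0=e_0,\qquad b_0=-e_0',\qquad a_1=-e_1,\qquad b_1=e_1'.
\]
Identify the factor $i$ with the Poincar\'e disc so that $P_i$ is the centre and $(e_i,e_i')$ points along the coordinate axes. Let $Q_i$ be the closed quarter of the disc whose two straight sides have outer normals $a_i$ and $b_i$.

\begin{lemma}\label{lem:quadrant}
For $i=0,1$, the $i$th component of $q$, and of every point of every approximate trajectory from $P$, lies within Euclidean distance $o(1)$ of $Q_i$.
\end{lemma}

\begin{proof}
\textbf{Case 1:} $i=0$. On $[t_1,t_2]$ we have $\rho_0\le\omega$ and $R_0\le3+o(1)$, by \eqref{eq:during}. At later times $\rho_0<0$, and $R_l\le5\xi_l$ for some even $l\ge2$, which implies $R_0\le3$. The same two bounds hold at $q$. The convex set $\{\rho_0\le\omega\}$ lies in the half-disc with outer normal $a_0$. The set $\{R_0\le3\}$ is the half-disc with outer normal $b_0$, and the half-plane $\{R_0\le3+o(1)\}$ converges to it in the closed disc. This proves the claim.

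\smallskip
\noindent\textbf{Case 2:} $i=1$. We use the notation and the time scale of the previous proof, with $j=1$. By \eqref{eq:fall}, $\dot\vartheta\le N^2\vartheta^++1$. Hence, after time $\omega$, the bound $|\vartheta|\le1/N$ holds for a time at least $N^{-2}\log(N/2)$. During this time, $v^X=N^2\big((0,-1)+o(1)\big)$. The curve therefore begins with an arc whose length tends to infinity. On bounded intervals of arclength, this arc converges to the ray from $P_1$ in the direction $-b_1$, which lies in $Q_1$. Along the arc, $\rho_1$ decreases at rate $1+o(1)$ per unit length.

During the rest of Step 1 we have $\dot\rho_1\le4\lambda^2$, so $\rho_1$ increases by at most $8$. It decreases in Step 2, and it is at most $\omega$ afterwards and at $q$. Fix $\ell>0$. For large $N$, the point $q$ and all of the trajectory beyond arclength $\ell+10$ lie in $\{\rho_1\le N-\ell\}$. This convex set lies beyond the perpendicular to the ray at distance $\ell$ from $P_1$. As $\ell\to\infty$, the region beyond that perpendicular shrinks to the endpoint of the ray, which belongs to $Q_1$.
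\end{proof}

\subsubsection{Realization by Algorithm 1}

We now modify a small multiple of $F$ so that Algorithm 1 builds the operator $A$ by itself in four iterations.

\begin{lemma}\label{lem:init}
Fix a version of Algorithm 1 and $\eta>0$. Let $N$ be large and $0\le\delta\le N^{-10}$. For every sufficiently small $c>0$, there exist $x_0$, $E_0$ and a function $f\ge cF$ satisfying A1--A3, with $f^*=0$, such that the following hold:
\begin{enumerate}
\item[i)] $x_4=P$, and four vectors of the basis $E_4$ span $T_PM_0$;
\item[ii)] $S_4$ preserves this subspace, and on it $\eta S_4^{-1}=A$ in the frames fixed at $P$;
\item[iii)] $f=cF$ in a neighbourhood of every approximate trajectory from $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: the gradients.} The operator $A$ preserves the orthogonal planes with bases $(a_0,b_1)$ and $(a_1,b_0)$. On each of them its matrix is
\[
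B=\begin{pmatrix}1&-\lambda\\-\lambda&N^2\end{pmatrix}.
\]
The eigenvalues of $B$ are $\mu_1=1+o(1)$ and $\mu_2=(1+o(1))N^2$. The eigenvectors are $(\cos t,\sin t)$ and $(-\sin t,\cos t)$, with $0<t=o(1)$. We choose $\zeta=(\zeta_1,\zeta_2)$ and $\zeta'=(0,\zeta_3)$ such that
\[
\delta I+\Pi(\zeta\zeta^T)+\Pi(\zeta'\zeta'^T)=\eta^2B^{-2}.
\]
In the full-matrix version, they are the columns of the Cholesky factor of $\eta^2B^{-2}-\delta I$. In the diagonal version, we take the eigenvectors of $B$ as basis vectors in each plane. We let $\zeta$ be a positive multiple of the first eigenvector, and solve
\[
\delta+\zeta_3^2\cos^2t=\eta^2\mu_2^{-2},\qquad\delta+\|\zeta\|^2+\zeta_3^2\sin^2t=\eta^2\mu_1^{-2}
\]
with $\zeta_3>0$. In both cases $\Pi(\zeta\zeta^T)=\zeta\zeta^T$, and
\[
\zeta_1=\eta+o(1),\qquad0<\zeta_2=o(1),\qquad\zeta_3=(\eta+o(1))N^{-2}.
\]
If the method receives $\zeta$ and then $\zeta'$ in one of the planes, its two steps are
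\[
-\frac{\eta\zeta}{\sqrt{\delta+\|\zeta\|^2}}=(-\eta,0)+o(1)\qquad\text{and}\qquad-B\zeta'=(0,-\eta)+o(1).
\]
We prescribe the following gradients, in parallel frames:
\[
g_0=\zeta_1a_0+\zeta_2b_1,\qquad g_1=\zeta_1a_1+\zeta_2b_0,\qquad g_2=\zeta_3b_0,\qquad g_3=\zeta_3b_1 .
\]
They produce the matrix required in ii). The four steps converge to $-\eta a_0$, $-\eta a_1$, $-\eta b_0$ and $-\eta b_1$. Complete the four eigenvectors to an orthonormal basis $E_4$ at $x_4=P$. Following the steps backwards from $P$ defines $x_3,\dots,x_0\in M_0$ and $E_0$.

In the limit $N\to\infty$, the path in the disc $i$ consists of a segment $U_iV_i$ with direction $-a_i$, followed by a perpendicular segment $V_iP_i$ with direction $-b_i$. Both have length $\eta$. The limits of $x_0,\dots,x_3$ are
\[
(U_0,U_1),\qquad(V_0,U_1),\qquad(V_0,V_1),\qquad(P_0,V_1).
\]

\noindent\textbf{Step 2: four convex functions.} Let $a$ be a unit vector in one factor and let $d\ge\omega$. Let $H$ be the half-plane of that factor, at distance $d$ from the component of $x_k$, whose distance function has gradient $a$ there. Write $\Psi[k,a,d]=\Psi_H$, and define
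\begin{align*}
f_0&=\zeta_1\big(\Psi[0,a_0,\eta/2]-\eta/8\big)+\zeta_2\Psi[0,b_1,\omega],&f_2&=\zeta_3\big(\Psi[2,b_0,\eta/2]-\eta/8\big),\\
f_1&=\zeta_1\big(\Psi[1,a_1,\eta/4]-\eta/8\big)+\zeta_2\Psi[1,b_0,\omega],&f_3&=\zeta_3\big(\Psi[3,b_1,\eta/4]-\eta/8\big).
\end{align*}
The gradient of $f_k$ at $x_k$ is $g_k$.

Consider the limits of the six half-planes. The one with normal $a_i$ is bounded by a perpendicular to $U_iV_i$ at a point other than $V_i$, whereas $Q_i$ lies beyond the perpendicular at $V_i$. Those with normal $b_i$ are bounded by perpendiculars to $V_iP_i$ at points other than $P_i$, whereas $Q_i$ lies beyond the perpendicular at $P_i$. Distinct perpendiculars to one geodesic have disjoint closures in the closed disc. So the complement of each limit half-plane has positive Euclidean distance from $Q_i$. By Lemma~\ref{lem:quadrant}, for large $N$ the six functions $\Psi[k,a,d]$ vanish at $q$ and on every approximate trajectory from $P$. At those points,
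\begin{equation}\label{eq:neg}
f_k\le-\zeta_3\eta/8<0,\qquad k=0,\dots,3 .
\end{equation}
At the first four iterates, the limiting values in units of $\eta/8$ are
\[
\begin{array}{c|cccc}
&x_0&x_1&x_2&x_3\\\hline
f_0/\zeta_1&3&-1&-1&-1\\
f_1/\zeta_1&1&1&-1&-1\\
f_2/\zeta_3&O(1)&O(1)&3&-1\\
f_3/\zeta_3&O(1)&O(1)&1&1
\end{array}
\]
Since $\zeta_3/\zeta_1\to0$, for large $N$ we have $f_k(x_k)>\max\{0,f_l(x_k)\}$ whenever $l\ne k$.

\medskip
\noindent\textbf{Step 3: gluing.} Fix such an $N$, and put $f_4=cF$. Choose $s_0>0$ such that $2s_0$ is smaller than $\zeta_3\eta/8$ and than all the gaps in the last inequality. For small $c$ we then also have $f_k(x_k)>f_4(x_k)+2s_0$ for $k\le3$.

We use the regularized maximum \cite[Lemma I.5.18]{Demailly}. Let $\mathcal M:\R^5\to\R$ be the convolution of $\max\{t_0,\dots,t_4\}$ with a smooth even probability density supported in $[-s_0,s_0]^5$. It is smooth, convex and nondecreasing in each variable, and its first and second derivatives are bounded. It is at least $\max_lt_l$, and it equals $t_k$ when $t_k\ge t_l+2s_0$ for all $l\ne k$. Set
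\[
f=\mathcal M(f_0,f_1,f_2,f_3,f_4).
\]
Each $f_k$ is convex and has a bounded Lipschitz gradient, so $f$ satisfies A1 and A3. Also $f\ge cF\ge0$. By \eqref{eq:neg}, iii) holds and $f(q)=0$. Finally, $f=f_k$ near $x_k$ for $k\le3$. The method therefore receives the prescribed gradients, which gives i) and ii).
\end{proof}

\begin{theorem}\label{thm:main}
Let $M=\PP^n_{++}$ with $n\ge4$. More generally, let $M$ be a Hadamard manifold with curvature bounded below that contains a totally geodesic product of two complete hyperbolic planes of equal curvature. Fix a version of Algorithm 1 and numbers $\eta>0$, $\delta\ge0$ and $p>0$. Then there exist $x_0$, $E_0$ and a function $f$ satisfying A1--A3 such that
\[
T_f(\epsilon)\ge\epsilon^{-p}\quad\text{for all sufficiently small }\epsilon>0,\qquad\lim_{k\to\infty}d(x_k,\argmin f)=\infty .
\]
Moreover, for some $a>0$ the inequality in \eqref{eq:suff} holds for all $k\ge4$. On $\PP^n_{++}$ the point $x_0$ can be prescribed. In the full-matrix version the basis $E_0$ is arbitrary.
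\end{theorem}

\begin{proof}
Multiplying the metric by a constant only changes $\eta$ and $\delta$. So we may assume that the two planes have curvature $-1$. Choose $N$ so large that the preceding lemmas apply and
\[
p_N:=\frac{\log N}{\log(2\log^4N)}>p .
\]
The iterates do not change when $(f,\delta)$ is replaced by $(tf,t^2\delta)$ with $t>0$. It is therefore enough to treat $\delta\le N^{-10}$ and to bound $T_f(\epsilon)$ from below by a positive multiple of $\epsilon^{-p_N}$. Take $f$ from Lemma~\ref{lem:init}, with $c\le1$ small in terms of $N$, $\eta$ and $M$.

First continue Algorithm 1 from $(x_4,E_4,G_4)$ with the objective $cF$. The gradient of $F$ is tangent to $M_0$, and parallel transport in $M_0$ preserves its tangent spaces and their splitting into factors. The iterates thus stay in $M_0$, and we can work in the transported frames $(e_i,e_i')$. Let $\bar g_k$ be the coordinates of $\grad F(x_k)$, and let $A_k$ be the restriction of $\eta S_{k+1}^\dagger$ to these four directions. Then $v_k=-cA_k\bar g_k$. We claim that, for all $k\ge4$,
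\begin{equation}\label{eq:tail}
\|A_k-A\|\le\frac\omega4,\qquad F(x_{k+1})\le F(x_k)-\frac c4\|\bar g_k\|^2 .
\end{equation}
Indeed, if the second inequality holds for the earlier indices, then
\[
\|G_{k+1}-G_4\|\le c^2\sum_{l=4}^k\|\bar g_l\|^2\le4cF(P)+4c^2 .
\]
For small $c$, independently of $k$, this gives the first inequality. The second then follows from \eqref{eq:descent} and $A\succeq(1-r)I$.

Traverse each geodesic step in time $c$. On the $k$th step the velocity is $-A_k\bar g_k$. The coordinates $g$ of $\grad F$ satisfy $\|g-\bar g_k\|\le cL_F\|A_k\|\,\|\bar g_k\|$, where $L_F$ is the Lipschitz constant of $\grad F$. For small $c$, this and \eqref{eq:tail} imply \eqref{eq:incl}. So we have an approximate trajectory from $P$ that passes through $x_k$ at time $c(k-4)$. By Lemma~\ref{lem:init}, $f=cF$ near this curve. The sequence is therefore also the one generated by Algorithm 1 for $f$, and \eqref{eq:tail} gives \eqref{eq:suff}.

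By Lemma~\ref{lem:phase}, the trajectory is in position $j$ with depth $D_j$ at time $t_j$, where
\[
D_j\ge N(\lambda/2)^{j-1},\qquad t_{j+1}\ge\Lambda^jD_j/2\ge N^j .
\]
Since $f\ge cF$ and $f^*=0$, all terms of \eqref{eq:F} vanish at every minimizer of $f$. By \eqref{eq:during}, the distance to $\argmin f$ is at least $D_j/3$ on $[t_j,t_{j+1}]$. Hence it tends to infinity.

On the same interval, \eqref{eq:during} gives
\[
f\ge c\Lambda^{-j-1}(D_j/3-\omega)>\epsilon_j:=c\Lambda^{-j-1}(\lambda/2)^{j-1}.
\]
The numbers $\epsilon_j$ decrease with ratio $\lambda/(2\Lambda)=r^4/2=N^{-1/p_N}$. Thus $f>\epsilon_j$ on all of $[0,t_{j+1}]$. For $\epsilon\in(\epsilon_{j+1},\epsilon_j]$ we conclude that
\[
T_f(\epsilon)\ge\frac{t_{j+1}}c\ge N^j=\Big(\frac{\epsilon_1}{\epsilon_{j+1}}\Big)^{p_N}\ge\Big(\frac{\epsilon_1}{\epsilon}\Big)^{p_N}.
\]
The last two assertions hold because $\PP^n_{++}$ is homogeneous and because the full-matrix version does not depend on $E_0$.
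\end{proof}

\section{Conclusion}

The nonconvex bound of \cite{BGLZ} extends from AdaGrad-Norm to the full-matrix and diagonal versions of AdaGrad with parallel transport. The convex bound extends to them on hyperbolic space. On $\PP^n_{++}$ with $n\ge4$, it fails even when $\epsilon^{-1}$ is replaced by any fixed power of $\epsilon^{-1}$, and the iterates can move infinitely far from the solution set. The proof of Theorem~\ref{thm:main} also applies to $F$ with $A_k=A$, starting from $P$. So the same behaviour occurs for one fixed transported preconditioner and every sufficiently small constant stepsize.

Our construction does not cover $\PP^2_{++}$ and $\PP^3_{++}$, nor the diagonal version with a prescribed initial basis. It also does not exclude an $\mathcal{O}(\epsilon^{-1})$ bound for matrix-valued adaptive methods that move the preconditioner by some means other than parallel transport.

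\begin{thebibliography}{99}
\small

\bibitem{Anton} K. Antonakopoulos, P. Mertikopoulos, G. Piliouras and X. Wang. AdaGrad avoids saddle points. \emph{International Conference on Machine Learning}, 2022.

\bibitem{AF} D. Azagra and J. Ferrera. Regularization by sup-inf convolutions on Riemannian manifolds: an extension of Lasry--Lions theorem to manifolds of bounded curvature. \emph{J. Math. Anal. Appl.} 423 (2015), 994--1024.

\bibitem{BG} G. B\'ecigneul and O.-E. Ganea. Riemannian adaptive optimization methods. \emph{International Conference on Learning Representations}, 2019. arXiv:1810.00760.

\bibitem{BGLZ} G. C. Bento, G. N. Grapiglia, M. S. Louzeiro and D. Zhang. A Riemannian AdaGrad-Norm method. arXiv:2509.19682, 2025.

\bibitem{BL} M. Besan\c{c}on and T. Q. Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.

\bibitem{BH} M. R. Bridson and A. Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

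\bibitem{CB} C. Criscitiello and N. Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. \emph{Conference on Learning Theory}, 2023. arXiv:2306.02959.

\bibitem{Demailly} J.-P. Demailly. \emph{Complex Analytic and Differential Geometry}. Online book, 2012.

\bibitem{Duchi} J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.} 12 (2011), 2121--2159.

\bibitem{HM} L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{Kasai} H. Kasai, P. Jawanpuria and B. Mishra. Riemannian adaptive stochastic gradient algorithms on matrix manifolds. arXiv:1902.01144, 2019.

\bibitem{Lezcano} M. Lezcano-Casado. Adaptive and momentum methods on manifolds through trivializations. arXiv:2010.04617, 2020.

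\bibitem{Liu} Z. Liu, T. D. Nguyen, A. Ene and H. L. Nguyen. On the convergence of AdaGrad(Norm) on $\R^d$: beyond convexity, non-asymptotic rate and acceleration. arXiv:2209.14827, 2022.

\bibitem{Sakai} H. Sakai and H. Iiduka. A general framework of Riemannian adaptive optimization methods with a convergence analysis. arXiv:2409.00859, 2024.

\bibitem{TP} C. Traor\'e and E. Pauwels. Sequential convergence of AdaGrad algorithm for smooth convex optimization. \emph{Oper. Res. Lett.} 49 (2021), 452--458.

\bibitem{Ward} R. Ward, X. Wu and L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. \emph{J. Mach. Learn. Res.} 21 (2020). arXiv:1806.01811.

\end{thebibliography}

\end{document}
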